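# Finite-size instability of recurrent networks at the cost of a single layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep and recurrent networks with Gaussian weights share their equal-time mean-field theory, yet finite recurrent networks are occasionally unstable where this theory predicts stability. We determine the exponential rate of such events in the width $n$, over an unlimited number of time steps. For ReLU networks with weight variance $g^2/n$, $g^2<2$, Gaussian biases of positive variance and a single initial input, the recurrent network diverges with probability $e^{-nI_g+o(n)}$, where $I_g$ is explicit. Failure to converge to a fixed point has the same exponent. A deep network with independent layers pays this exponent in every layer over which it sustains high activity. For bias-free recurrent networks with a smooth saturating activation such as tanh and $g<1$, the global attractor has Hausdorff dimension at least $k$ with probability $e^{-nkJ_g+o(n)}$, for each fixed integer $k\ge1$. Here $kJ_g$ is the exponent for one layer of a deep network at rest to preserve a $k$-dimensional volume. In both settings, the recurrent network pays once what the deep network pays per layer.

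## 1 Introduction

The prior over the weights of a network determines which behaviors Bayesian learning finds easily and which it finds only when the data insist. At infinite width this prior becomes a Gaussian process, for deep networks (DNNs) as well as recurrent networks (RNNs) [2, 3]. Segadlo et al. [1] showed that the two processes have the same kernel if the output is read at one layer or time step, and that the architectures differ at order $1/n$.

An appendix of ref. [1] reports a difference of another kind. In simulations with thousands of ReLU neurons and $g^2$ below the stability threshold $2$, individual RNNs depart strongly from mean-field theory, while DNNs do not. The authors attribute this to the repeated action of one weight matrix on correlated activity. This raises a quantitative question: *how much prior mass lies on recurrent networks that never settle, and how does it compare with the corresponding mass for deep networks?*

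The event is exponentially rare in $n$, so an expansion in $1/n$ does not determine its probability. Large-deviation principles for random networks [4–6] hold at fixed depth or duration, whereas instability concerns infinite time at finite width. After about $n$ steps, an RNN may have used up all the randomness in its weights. Results on outlying eigenvalues [7, 8] control a linearization, but they do not exclude instabilities of finite amplitude.

We answer the question at exponential accuracy for the two kinds of activation used in ref. [1]. For ReLU with $g^2<2$ and random biases, the probability that the response to a given input diverges has the same exponent as the probability that one DNN layer has gain one. For bias-free saturating networks with $g<1$, each integer dimension of the global attractor costs as much as one outlying real eigenvalue. The second result covers all initial conditions at once. Hence no nonlinear mechanism, however far from the resting state, is exponentially more likely than linear instability.

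## 2 Theoretical background

### 2.1 Network architectures and parameter priors

As in ref. [1], a fixed input $x\in\mathbb R^{n_{\rm in}}$ generates pre-activations in $\mathbb R^n$ by

$$h^{(0)}=W^{\rm in}x+\xi^{(0)},\qquad h^{(a)}=W^{(a)}\phi(h^{(a-1)})+\xi^{(a)}.$$

The entries of $W^{\rm in}$, $W^{(a)}$ and $\xi^{(a)}$ are independent centered Gaussians with variances $g_0^2/n_{\rm in}$, $g^2/n$ and $\sigma^2$, where $g_0,g>0$. In the DNN, weights and biases are independent across layers. In the RNN, $W^{(a)}\equiv W$ and $\xi^{(a)}\equiv\xi$. The equal-time kernel is

$$C^{(a)}=\sigma^2+\frac{g^2}{n}\|\phi(h^{(a-1)})\|^2,\qquad C^{(0)}=\sigma^2+\frac{g_0^2}{n_{\rm in}}\|x\|^2 .$$

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_n=\|u\|/\sqrt n$. Singular values are $s_1\ge s_2\ge\cdots$. The product $\omega_k=s_1\cdots s_k$ is the largest factor by which a matrix expands $k$-volumes, and it is submultiplicative. "With high probability" (whp) means with probability tending to one. Constants $c,K>0$ do not depend on $n$ and may change between lines.

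### 2.2 Known results

We use Cramér's theorem, Gaussian concentration, the stable and unstable manifold theorems, and the following three facts.

**(F1)** [9] The singular values of an $N\times m$ standard Gaussian matrix, $m\le N$, lie within $\sqrt m+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

**(F2)** [10] Let $X$ be $N\times N$ with independent $\mathcal N(0,g^2/n)$ entries and $N/n\to p>0$. For fixed $\ell$, whp $\|X^\ell\|\le(\ell+1)(g\sqrt p)^\ell+o(1)$.

Fix $\rho>g\sqrt p$. By submultiplicativity, whp $\|X^\ell\|\le K\rho^\ell$ for all $\ell$. Together with the circular law [11], this gives $|\det(\mathbf 1-X/\lambda)|=e^{o(n)}$ whp, uniformly in $\lambda\ge\rho$.

**(F3)** [12] Let $F$ be $C^1$ and let $\mathcal A=F(\mathcal A)$ be compact. If $\max_{\mathcal A}\omega_k(DF)<1$, then the Hausdorff dimension satisfies $\dim\mathcal A<k$. The inequality is strict because the theorem holds for real indices and its hypothesis is open in the index.

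## 3 Unified approach to rare events in RNNs and DNNs

### 3.1 Gain of a single layer

For a standard Gaussian $z\in\mathbb R^n$, the upper tail of $\|z\|_n^2$ has rate

$$J(r)=\tfrac12(r-1-\ln r),\qquad r\ge1 .$$

For ReLU, the corresponding gain is $\Gamma=\|\phi(z)\|_n^2$, and

$$M(\theta):=\mathbb E\,e^{\theta\phi(z_1)^2}=\frac{1+q}{2},\qquad q=(1-2\theta)^{-1/2}.$$

Maximizing $\theta r-\ln M(\theta)$ gives the rate of $\{\Gamma\ge r\}$ for $r\ge\frac12$:

$$I(r)=\frac{q(q-1)}2-\ln\frac{1+q}2,\qquad\text{where } q\ge1\text{ solves } q^3=r(1+q). \tag{1}$$

We set $I_g=I(g^{-2})$ and $J_g=J(g^{-2})$.

### 3.2 Probing the shared weights

A *probe* applies $W$ successively to vectors $u_1,\dots,u_m$, $m\le n$. Each query $u_j$ may depend on the earlier responses and on auxiliary data independent of $W$.

Let $\hat u_1,\dots,\hat u_m$ be the Gram–Schmidt vectors of the queries. If a query lies in the span of the preceding Gram–Schmidt vectors, we choose a new orthogonal unit vector by a fixed rule. Put

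$$E=\operatorname{span}(\hat u_j),\qquad X=(W\hat u_1,\dots,W\hat u_m),\qquad Z=\sqrt n\,X/g.$$

Thus $X$ represents the restriction of $W$ to $E$.

**Lemma 1.** *The matrix $Z$ is standard Gaussian and independent of the auxiliary data.*

*Proof.* This is the usual conditioning argument [13]. By induction, given the data and the first $j-1$ responses, $W$ still has its prior law on the orthogonal complement of $\hat u_1,\dots,\hat u_{j-1}$. Under this conditioning, $\hat u_j$ is a fixed unit vector in that complement. ∎

For fixed $m\ge k$ and $t>g$, it follows that

$$\mathbb P\big(\omega_k(X)\ge t^k\big)\le e^{-nkJ(t^2/g^2)+o(n)}. \tag{2}$$

Indeed, by the arithmetic–geometric mean inequality, some orthonormal $m\times k$ frame $U$ has $\|XU\|_F^2\ge kt^2$. Restricting $U$ to a finite $\delta$-net reduces the maximum of $\|XU\|_F$ by at most a factor $1-\delta$. For fixed $U$, we have $\|ZU\|_F^2\sim\chi^2_{nk}$. A union bound and $\delta\to0$ give (2).

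For ReLU, we need the analogous bound uniformly over activation patterns. Let $Z$ be $N\times m$, and let $Z_S$ consist of the rows indexed by $S$. Define

$$\Gamma^*(Z)=\frac1N\max\Big\{\|Z_S\|^2:\ S=\{i:(Zc)_i>0\}\cup S_0,\ c\in\mathbb R^m,\ \#S_0\le m\Big\}.$$

Integration along a segment gives

$$\|\phi(Zc)-\phi(Zc')\|^2\le N\,\Gamma^*(Z)\,\|c-c'\|^2. \tag{3}$$

**Lemma 2.** *If $Z$ is standard Gaussian, $2\le m=o(N)$ and $r>\frac12$, then $\mathbb P(\Gamma^*(Z)>r)\le e^{-NI(r)+o(N)}$.*

*Proof.* A small perturbation of $c$ can only enlarge its positive set. We may therefore assume that $c$ lies in an open cell of the arrangement of hyperplanes orthogonal to the rows $z_i$.

Almost surely, the closed cell has an extreme ray $c^*$ that is orthogonal to exactly $m-1$ rows, forming a set $S_1$. These rows determine $c^*$ up to sign, and

$$S\subseteq S^*:=\{i:z_i\cdot c^*>0\}\cup S_0\cup S_1 .$$

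Fix $S_0$, $S_1$, the sign, and a unit vector $u$. Condition on the rows in $S_1$. By the symmetry $z_i\to-z_i$, each row outside $S_0\cup S_1$ contributes exactly $M(\theta)$ to the following expectation. Hence

$$\mathbb E\,e^{\theta\|Z_{S^*}u\|^2}\le(1-2\theta)^{-m}M(\theta)^N,\qquad 0\le\theta<\tfrac12.$$

For $u$ in a $\delta$-net of the sphere, there are $e^{o(N)}$ choices in total. The net reduces the operator norm by at most a factor $1-\delta$. Markov's inequality and $\delta\to0$ finish the proof. ∎

The largest gain in an adaptively explored subspace of dimension $o(n)$ thus obeys the same tail bound as the gain of one fixed vector.

### 3.3 Self-reproducing patterns

The lower bounds rest on patterns that the weights map to multiples of themselves. Let $\psi$ be ReLU or the identity. Let $W$ and $G$ be $N\times N$ with independent $\mathcal N(0,g^2/n)$ entries. For $y$ with nonzero coordinates and $v=\psi(y)\ne0$, put

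$$\Lambda=\frac{g\|v\|}{\sqrt n},\quad P=\mathbf 1-\frac{vv^{\mathsf T}}{\|v\|^2},\quad D=\operatorname{diag}\psi'(y),\quad W_y=\Lambda\frac{yv^{\mathsf T}}{\|v\|^2}+GP .$$

Call $y$ a *pattern* of $W$ if $Wv=\Lambda y$. A pattern is determined by $W$ and its direction, because $y=\sqrt n\,Wv/(g\|v\|)$.

**Lemma 3.** *For measurable $f\ge0$,*

$$\mathbb E\sum_{\text{patterns }y}f(y,W)=\mathbb E\Big[\,|\det(\mathbf 1-\Lambda^{-1}GPD)|\,f(y,W_y)\Big],$$

*where on the right $y$ is standard Gaussian and independent of $G$.*

*Proof.* Patterns are the zeros of $\Phi(y)=y-\sqrt n\,Wv/(g\|v\|)$, so we use the Kac–Rice formula. It holds here for all measurable $f\ge0$. On each open orthant, choose $j$ with $v_j\ne0$ and condition on all other columns of $W$. The equation $\Phi=0$ then expresses column $j$ as a smooth function of $y$, and the formula is the area formula for this function.

The density of $\Phi(y)$ at zero is the standard Gaussian density at $y$. Given $\Phi(y)=0$, the matrix $W$ has the law of $W_y$. Finally, $D\Phi=\mathbf 1-\Lambda^{-1}WPD$ and $W_yP=GP$. ∎

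## 4 Comparison of RNNs and DNNs

### 4.1 Instability of ReLU networks

For $g^2<2$, the mean-field kernel converges to $\sigma^2/(1-g^2/2)$. To compare the architectures on a common event, consider sustained high activity,

$$U_A=\{C^{(a)}\ge A\ \text{ for all }A\le a\le2A\}.$$

**Theorem 1.** *Let $\phi$ be ReLU, $0<g^2<2$ and $\sigma>0$.*

*(a) For the RNN, the two events*

$$\{\|h^{(a)}\|\to\infty\text{ as }a\to\infty\}\qquad\text{and}\qquad\{h^{(a)}\text{ does not converge as }a\to\infty\}$$

*each have probability $e^{-nI_g+o(n)}$.*

*(b) For every sequence $A=A_n\to\infty$,*

$$-\frac1n\ln\mathbb P_{\rm RNN}(U_A)\to I_g,\qquad-\frac1{nA}\ln\mathbb P_{\rm DNN}(U_A)\to I_g .$$

The statements about the RNN are proved in Appendices 6.1 and 6.2.

*Proof for the DNN.* Given the earlier layers, $h^{(a)}\sim\mathcal N(0,C^{(a)}\mathbf 1)$. Hence $C^{(a+1)}=\sigma^2+g^2\Gamma_aC^{(a)}$, with independent copies $\Gamma_a$ of $\Gamma$.

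Let $A>C^{(0)}$. On $U_A$, let $j<A$ be the last earlier layer with $C^{(j)}<A$. For $j\le a<2A$,

$$g^2\Gamma_a\ge(1-\sigma^2/A)\,C^{(a+1)}/C^{(a)} .$$

The geometric mean of these $2A-j\ge A$ variables $\Gamma_a$ is therefore at least $r_A=(1-\sigma^2/A)/g^2$, and so is their arithmetic mean. Chernoff's bound gives $\mathbb P(U_A)\le Ae^{-nAI(r_A)}$ for large $A$.

Conversely, $U_A$ occurs if $g^2\Gamma_a\ge2$ in the $\lceil\log_2(A/\sigma^2)\rceil$ layers before $A$ and $g^2\Gamma_a\ge1$ in the next $A$ layers. This has probability $e^{-nA(I_g+o(1))}$. ∎

Part (a) shows that persistent oscillation and chaos are not exponentially more likely than divergence. Expanding (1) near the threshold gives

$$I_g\sim\frac{(2-g^2)^2}{40}\qquad(g^2\uparrow2).$$

The width scale $1/I_g$ is about $180$, $450$ and $3700$ for $g^2=1.6$, $1.73$ and $1.9$.

A linearization with half of the neurons active would give the exponent $\frac12J(2/g^2)\sim(2-g^2)^2/32$, which is too large. It is cheaper to recruit additional neurons as well: the diverging networks constructed below have the active fraction $q/(1+q)>\frac12$.

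### 4.2 Attractor dimension of saturating networks

Call $\phi$ *saturating* if it is $C^2$ with bounded second derivative and

$$|\phi|\le1,\qquad|\phi'|\le1,\qquad\phi(0)=0,\qquad\phi'(0)=1.$$

Examples are $\tanh h$ and the function $\operatorname{erf}(\sqrt\pi h/2)$ used in ref. [1].

Without biases, the RNN iterates $F(h)=W\phi(h)$. Its global attractor is

$$\mathcal A=\bigcap_{t\ge0}F^t\big(\{h:\|h\|_n\le\|W\|\}\big).$$

This set is compact and connected, satisfies $F(\mathcal A)=\mathcal A$, and attracts every trajectory. It contains all fixed points and cycles together with their unstable manifolds. For $g<1$, mean-field theory predicts decay to zero.

**Theorem 2.** *Let $\phi$ be saturating, $\sigma=0$ and $0<g<1$. Fix an integer $k\ge1$.*

*(a) For the RNN,*

$$\mathbb P(\dim\mathcal A\ge k)=e^{-nkJ_g+o(n)},\qquad J_g=\tfrac12\big(g^{-2}-1+\ln g^2\big).$$

*(b) For the DNN, the probability that $\partial h^{(A)}/\partial h^{(0)}$ does not shrink the volume of a given orthonormal $k$-frame is at most $e^{-nAkJ_g}$. For $x=0$, it equals $e^{-nAk(J_g+o(1))}$ as $n\to\infty$, uniformly in $A\ge1$.*

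Part (a) is proved in Appendices 6.3 and 6.4.

*Proof of (b).* The diagonal factors $\phi'$ do not increase volumes, and they equal the identity when $x=0$. Each weight matrix multiplies the volume by an independent copy of $\prod_{j=1}^k(g\chi_{n-j+1}/\sqrt n)$, with independent factors.

A total factor of at least one forces a $\chi^2$ variable with at most $nAk$ degrees of freedom to be at least $nAk/g^2$. This gives the upper bound. For $x=0$, requiring each of the $Ak$ factors to be at least one gives the lower bound. ∎

**Corollary.** *If in addition $\phi'>0$ and $x\ne0$, the response of the RNN to $x$ fails to decay to zero with probability $e^{-nJ_g+o(n)}$.*

*Proof.* A connected set of dimension less than one is a point, which gives the upper bound. By Appendix 6.4, $W$ has an eigenvalue greater than one with probability at least $e^{-nJ_g-o(n)}$. The local stable manifold of zero is then a null set. So are all its preimages, since $F$ is almost surely a local diffeomorphism. Finally, $h^{(0)}$ has a density and is independent of $W$. ∎

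### 4.3 Posterior distribution

Suppose that the training data have a likelihood bounded by one and evidence at least $e^{-n\gamma}$. By Bayes' rule, posterior probabilities exceed prior probabilities by at most a factor $e^{n\gamma}$.

Under the assumptions of Theorem 1, and for $\gamma<I_g$, the response of a posterior RNN to $x$ therefore converges to a fixed point whp. Under the assumptions of Theorem 2, and for $\gamma<kJ_g$, a posterior RNN has $\dim\mathcal A<k$ whp.

In particular, conditioning on $\dim\mathcal A\ge k$ yields $\dim\mathcal A<k+1$ whp. The prior acts as an Occam factor on attractor dimension.

## 5 Discussion

In the two ordered regimes studied here, weight sharing removes the factor of depth from the logarithmic cost of sustained activity and leaves the constant unchanged. Lemmas 1 and 2 explain this for $o(n)$ steps. The extension to infinite time uses a trapping region for ReLU, and approximate recurrence for saturating activations.

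Several works have examined the limits of the equivalence found in ref. [1]. Bauer et al. [14] find that, under feature learning at fixed duration, a strong learning signal drives RNNs into a temporally coherent phase with an outlying eigenvalue. Seleznova [15] shows that finite-width corrections in linear recurrences become relevant after about $\sqrt n$ steps. Takasu et al. [16] compute the mean-field divergence threshold of continuous-time ReLU networks and measure the fraction of stable networks numerically. Our results concern the probability of instability over unlimited time.

The closest predecessor of Theorem 2 is the work of Wainrib and García del Molino [17]. They simulate spontaneous activity in subcritical continuous-time networks and analyze it through the linearization at rest. The upper tail of the extreme real Ginibre eigenvalues is known [7, 8], and our lower bound in Theorem 2(a) iterates the calculation of Edelman, Kostlan and Shub [18]. The new part is the matching upper bound for the nonlinear dynamics.

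Several tools also have precedents:

- The factorization of the DNN into independent gains is standard [19].
- Lemma 2 is a version, with sharp exponent, of uniform estimates for ReLU layers [20].
- Kac–Rice counts have been used for fixed points of random networks [21].
- The volume comparison in Appendix 6.3 is in the spirit of the entropy inequalities of ref. [22]. The splitting used there is a form of the squeezing property of dissipative systems [23].

We do not determine prefactors, or the law of the network conditioned on instability. Theorem 1 does not cover RNN biases that are redrawn in time. Nor does it cover $\sigma=0$, the value used in the instability figure of ref. [1]. It also remains open whether prescribed dynamics, such as chaos, costs more than the dimension it requires.

## 6 Appendix

We write $h^a=h^{(a)}$ and take $n$ sufficiently large throughout.

### 6.1 Upper bound for the ReLU RNN

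Fix $\rho\in(g/\sqrt2,1)$. We show that, outside an event of probability $e^{-nI(\rho^2/g^2)+o(n)}$, the trajectory converges and $\sup_aC^{(a)}\le K$. Letting $\rho\uparrow1$ then gives all RNN upper bounds in Theorem 1.

Choose $R$ so that $\|W\|,\|\xi\|_n,\|h^0\|_n\le R$ outside probability $e^{-nI_g}$. Put

$$T=\lceil\sqrt n\rceil,\qquad L=\lceil\ln^2n\rceil,\qquad\eta=\rho^{T/2},\qquad d_a=\phi(h^{a+1})-\phi(h^a),$$

$$S_0=\{i:|h_i^T|\le\eta\},\qquad D=\operatorname{diag}\big(1_{\{h^T_i>0\}}\big).$$

**Initial contraction.** For each $j\le n$, define a probe that first queries $\phi(h^0),\dots,\phi(h^T)$. If $\#S_0\le n^{2/3}$, it then queries

$$(DW)^\ell e_i,\qquad i\in S_0\cup\{j\},\quad0\le\ell<L .$$

Pad the probe to $\lceil n^{3/4}\rceil$ queries and call its space $E_j$. Append $\xi/\sigma$ to its matrix $Z$. By Lemma 1, the resulting matrix $Z_j$ is standard Gaussian.

By Lemma 2 and a union bound, we may assume $g^2\Gamma^*(Z_j)\le\rho^2$ for every $j$. By (3), the map $u\mapsto\phi(Wu+\xi)$ is then $\rho$-Lipschitz on $E_j$. Hence

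$$\|d_a\|_n\le K\rho^a,\qquad\|\phi(h^a)\|_n\le K\qquad(a\le T). \tag{4}$$

**Few neurons lie near the threshold.** Let $Z'$ consist of the first $T$ columns of $Z_1$. It is independent of $\xi$. On the events assumed so far, $\|Z'\|\le R\sqrt n/g$ and $h^T=Z'c+\xi$ with $\|c\|\le K$.

The ball of radius $K$ in $\mathbb R^T$ has a net of mesh $g\eta/(R\sqrt n)$ with $e^{O(n)}$ points. If $\#S_0>n^{2/3}$, then for some net point $c$, more than $n^{2/3}$ coordinates of $Z'c+\xi$ lie in $[-2\eta,2\eta]$. Conditioning on $Z'$ bounds the probability of this by

$$e^{O(n)}\,2^n\,(2\eta/\sigma)^{n^{2/3}}\le e^{-cn^{7/6}} .$$

We may therefore assume $\#S_0\le n^{2/3}$.

**Contraction under arbitrary switching.** Let $\mathcal D$ be the set of diagonal matrices with entries in $[0,1]$ that agree with $D$ outside $S_0$. Since $h^T$ lies in the range of $Z_j$, the definition of $\Gamma^*$ gives

$$\|D'Wu\|\le\rho\|u\|\qquad(D'\in\mathcal D,\ u\in E_j).$$

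The vector $D'Wu-DWu$ is supported on $S_0$. By induction, for $D_1,\dots,D_\ell\in\mathcal D$,

$$D_\ell W\cdots D_1We_j\in\operatorname{span}\{(DW)^te_i:\ t\le\ell,\ i\in S_0\cup\{j\}\}.$$

For $\ell<L$, this span is contained in $E_j$. Every column of a product of $\ell\le L$ factors thus has norm at most $\rho^\ell$. Since $\sqrt n\rho^L\le\frac12$, we obtain

$$\|D_\ell W\cdots D_1W\|\le\sqrt n\,2^{-\lfloor\ell/L\rfloor}\qquad\text{for all }\ell. \tag{5}$$

**Trapping.** Suppose that $h^T,\dots,h^a$ lie within distance $\eta$ of $h^T$. Then no neuron outside $S_0$ has changed sign. Thus $d_b=D_bWd_{b-1}$ with some $D_b\in\mathcal D$ for $T\le b<a$. By (4) and (5),

$$\|h^{a+1}-h^T\|\le R\sum_{b=T-1}^{a-1}\|d_b\|\le KLn\,\rho^{T-1}<\eta .$$

By induction this holds for all $a\ge T$. The increments are therefore summable, so the trajectory converges, and $\sup_aC^{(a)}\le K$. ∎

### 6.2 Lower bound for the ReLU RNN

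Fix $\lambda>1$ and put $r=\lambda^2/g^2$. Let $q>1$ and $\theta$ be the corresponding values in Section 3.1, and let $p=q/(1+q)$. Since $g\sqrt p=\lambda/q$, we can choose

$$\max(1,g\sqrt p)<\rho<\lambda_1<\lambda .$$

Let $\mu$ have density $e^{\theta\phi(y)^2}/M(\theta)$ with respect to $\mathcal N(0,1)$. Then $\mu(y>0)=p$ and $\mathbb E_\mu\phi^2=r$.

This density is at least $1/M(\theta)=2(1-p)$. Hence $\mu$ is a mixture with a standard Gaussian component of weight $2(1-p)$. Draw $y\sim\mu^{\otimes n}$ together with the mixture labels. We study the RNN with weight matrix $W_y$, in the notation of Section 3.3. Note that $\Lambda\to\lambda$ in probability.

For $a\ge1$, we have $h^a=\alpha_ay+w^a$, where

$$\alpha_{a+1}=\Lambda\frac{v\cdot\phi(h^a)}{\|v\|^2},\qquad w^{a+1}=GP\phi(h^a)+\xi . \tag{6}$$

Whp $\alpha_1\ge c$, by the law of large numbers, and also $\|w^1\|_n\le K$ and $\min_i|y_i|\ge n^{-2}$.

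**Approach to the pattern.** Let $T=\lceil\ln^2n\rceil$. Probe $G$ at $P\phi(h^a)$ for $a<T$, and append $\xi/\sigma$ to its matrix. The resulting standard Gaussian matrix $Z$ is independent of $y$ and the labels. Its range contains $w^1,\dots,w^T$.

Whp, the following hold simultaneously for all $u$ in the probed space, all $w$ in the range of $Z$, and all $\alpha\in\mathbb R$:

$$\|Gu\|\le(g+o(1))\|u\|,\qquad|v\cdot w|\le o(1)\|v\|\|w\|,$$

$$\|\phi(\alpha y+w)-\phi(\alpha y)\|^2\le(p+o(1))\|w\|^2 .$$

The first estimate is (F1), which also gives $\|Zc\|^2=(1+o(1))n\|c\|^2$. The second then follows from $\|Z^{\mathsf T}v\|^2/\|v\|^2\sim\chi^2_{T+1}$.

For the third, split the rows by their labels. On the rows from the Gaussian component, $(y,Z)$ is standard Gaussian. By Lemma 2 and (3), these rows contribute at most $(1-p+o(1))\|w\|^2$. By (F1), the other rows contribute at most $(2p-1+o(1))\|w\|^2$.

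We now use three identities and inequalities: $P\phi(\alpha y)=0$ for $\alpha\ge0$, $v\cdot\phi(h)\ge v\cdot h$, and $v\cdot y=\|v\|^2$. For $1\le a<T$, as long as $\alpha_a\ge0$, equation (6) yields

$$\|w^{a+1}\|_n\le\rho\|w^a\|_n+\|\xi\|_n,\qquad\alpha_{a+1}\ge\Lambda\alpha_a-o(1)\|w^a\|_n .$$

Since $1<\rho<\lambda_1<\Lambda$, induction gives

$$\|w^a\|_n\le K\rho^a,\qquad\alpha_a\ge c\Lambda^a \tag{7}$$

for $1\le a\le T$.

**Persistence.** For $a\ge T$, bounds of the form (7) imply $\|w^a\|<\alpha_an^{-2}$, so $h^a$ has the signs of $y$. As long as this holds, (6) is linear:

$$w^{a+1}=GPD\,w^a+\xi,\qquad\alpha_{a+1}=\Lambda\big(\alpha_a+v\cdot w^a/\|v\|^2\big).$$

The matrix $PD$ is an orthogonal projection of rank $(p+o(1))n$, independent of $G$. Apply (F2) to the compression of $G$ to its range. Whp,

$$\|(GPD)^\ell\|\le K\rho^\ell\ \text{ for all }\ell,\qquad|\det(\mathbf 1-\Lambda^{-1}GPD)|=e^{o(n)}. \tag{8}$$

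Solving the linear recursion gives $\|w^a\|_n\le K\rho^a$ with a larger constant. The total change of $\alpha_a/\Lambda^a$ after time $T$ is at most $K\sum_{a\ge T}(\rho/\Lambda)^a=o(1)$. By induction, the signs never change and (7) holds for all $a$, with adjusted constants.

Hence the direction of $h^a$ converges to that of $y$. Moreover, (6) and the Cauchy–Schwarz inequality give $C^{(a)}\ge\alpha_a^2$. Thus whp the event

$$\mathcal R=\{C^{(a)}\ge c\lambda_1^{2a}\ \text{ for all }a\ge1\}$$

occurs.

**Return to the prior.** Apply Lemma 3 conditionally on $h^0$ and $\xi$. Let $f(y,W)$ indicate that $\mathcal R$ occurs and that the direction of $h^a$ converges to that of $y$. At most one pattern of $W$ has $f=1$, so the expected sum is at most $\mathbb P(\mathcal R)$.

The density of the standard Gaussian with respect to $\mu^{\otimes n}$ is $M(\theta)^ne^{-\theta\|v\|^2}$. Under $\mu^{\otimes n}$, this equals $e^{-nI(r)+o(n)}$ whp. With (8), we obtain

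$$\mathbb P(\mathcal R)\ge e^{-nI(\lambda^2/g^2)-o(n)} .$$

The event $\mathcal R$ implies divergence, and it implies $U_A$ for all sufficiently large $A$. Letting $\lambda\downarrow1$ completes the proof of Theorem 1. ∎

### 6.3 Upper bound for the attractor dimension

A point of $\mathcal A$ depends on $W$, so a probe cannot start there. A union bound over starting points would spoil the exponent. We show instead that trajectories nearly return, so that a starting point is nearly determined by the responses it produces.

Fix $g<\beta<\rho<1$, and choose $R\ge1$ with $\mathbb P(\|W\|>R)\le e^{-nkJ_g}$.

#### 6.3.1 Products of Jacobians

Call $W$ *$T$-regular* if $\|W\|\le R$ and every product $H=WD_\ell\cdots WD_1$, with $\ell\le T$ and diagonal $D_j$ of norm at most one, satisfies

$$f(W,D):=\big(n^{-1}\operatorname{tr}(HH^{\mathsf T})^2\big)^{1/4}\le3(\ell+1)g^\ell .$$

**Lemma 4.** *For fixed $T$, the matrix $W$ is $T$-regular outside probability $2e^{-nkJ_g}$.*

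*Proof.* Fix $\ell$ and the $D_j$. Every monomial in the entries of $W$ has nonnegative expectation. Expanding the trace therefore gives

$$\mathbb Ef(W,D)^4\le\mathbb Ef(W,\mathbf 1)^4\le\mathbb E\|W^\ell\|^4\le\big((\ell+1)g^\ell\big)^4+o(1).$$

The last step uses (F2), with uniform integrability from (F1). So the set $\{f\le2(\ell+1)g^\ell,\ \|W\|\le R\}$ has probability at least $\frac12$. By Gaussian concentration, $W$ lies within Frobenius distance $\delta n^{1/4}$ of this set outside probability $\exp(-\delta^2n^{3/2}/2g^2)$.

On $\{\|W\|\le R\}$, the function $f$ is $\ell R^{\ell-1}n^{-1/4}$-Lipschitz in $W$ for the Frobenius norm. It is $\ell R^\ell$-Lipschitz in the diagonal entries for the maximum norm. A $\delta$-net of these entries has $e^{O(n)}$ points. A union bound with small fixed $\delta$ proves the claim. ∎

#### 6.3.2 Shadowing by noisy trajectories

Let $0<\varepsilon<\min(\frac12,1-g)$ and $\tau_t=\varepsilon\beta^t$. Define a measure $\nu_W$ on paths $y^0,\dots,y^T$ as follows. The starting point has the measure $(2\pi e\varepsilon^2)^{-n/2}\,dy^0$, and

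$$y^{t+1}=F(y^t)+\tau_{t+1}\zeta^{t+1}$$

with independent standard Gaussian vectors $\zeta^t$.

**Lemma 5.** *There is $K_0\ge1$, independent of $\varepsilon$ and $T$, with the following property for large $n$. If $W$ is $T$-regular and $h^t=F^t(h^0)$ is any trajectory, then the paths with*

$$\|y^0-h^0\|_n\le\varepsilon+\varepsilon^2,\qquad\|y^t-h^t\|_n\le K_0\varepsilon\rho^t\quad(t\le T)$$

*have $\nu_W$-measure at least $e^{-K_0\varepsilon n}$.*

We call these paths the *shadows* of $h^0$.

*Proof.* Let $D_t=\operatorname{diag}\phi'(h^t)$. Let $Q$ be the law of $y^t=h^t+\Delta^t$, where

$$\Delta^0=\tau_0\zeta^0,\qquad\Delta^{t+1}=WD_t\Delta^t+\tau_{t+1}\zeta^{t+1}.$$

The vector $\Delta^t$ is centered Gaussian. By regularity, its covariance $\Sigma_t$ satisfies

$$n^{-1/2}\|\Sigma_t\|_F\le9\sum_{\ell=0}^t\tau_{t-\ell}^2(\ell+1)^2g^{2\ell}\le K\tau_t^2 .$$

In this proof, $K$ is independent of $\varepsilon$ and $T$. It follows that $\mathbb E\|\Delta^t\|_n^2\le K\tau_t^2$ and $n^{-1}\sum_i\mathbb E(\Delta_i^t)^4\le K\tau_t^4$. Since $\phi''$ is bounded, the rescaled Taylor remainder

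$$b^t=\big(F(y^t)-F(h^t)-WD_t\Delta^t\big)/\tau_{t+1}$$

satisfies $\mathbb E\|b^t\|_n^2\le K\tau_t^2$.

By Markov's inequality and the law of large numbers, the following hold together with $Q$-probability at least $\frac12$:

$$\sum_t\rho^{-t}\|\Delta^t\|_n\le K\varepsilon,\qquad\sum_t\|b^t\|_n\le K\varepsilon,\qquad\max_t\big|\|\zeta^t\|_n-1\big|\le\varepsilon .$$

Such paths are shadows if $K_0\ge K$. Under $Q$, we have $y^{t+1}-F(y^t)=\tau_{t+1}(\zeta^{t+1}-b^t)$. On the event above, therefore,

$$\frac1n\ln\frac{d\nu_W}{dQ}=\frac{\|\zeta^0\|_n^2-1}2+\frac12\sum_{t<T}\Big(\|\zeta^{t+1}\|_n^2-\|\zeta^{t+1}-b^t\|_n^2\Big)\ge-K\varepsilon .$$

Integrating over this event proves the lemma. ∎

Now consider a probe that queries $\phi(y^0),\dots,\phi(y^{T-1})$, and possibly further vectors. By Lemma 1, the law of its matrix $X$ does not depend on $y^0$ or on the noise. For an event $\mathcal B$ concerning $X$ and measurable sets $N(X)\subset\mathbb R^n$, Fubini's theorem gives

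$$\mathbb E\,\nu_W\big(X\in\mathcal B,\ y^0\in N(X)\big)=(2\pi e\varepsilon^2)^{-n/2}\,\mathbb E\big[1_{\mathcal B}(X)\operatorname{vol}N(X)\big]. \tag{9}$$

A ball of $\|\cdot\|_n$-radius $r$ has volume at most $(2\pi er^2)^{n/2}$.

#### 6.3.3 Every trajectory nearly returns

Put $\delta=(1-\rho)\varepsilon^2/(3R+3)$, and choose $t_0\ge1$ with $2RK_0\rho^{t_0-1}\le\delta$.

**Lemma 6.** *There is $T_1$, independent of $n$ and $T$, such that for each fixed $T\ge T_1$ the following holds outside probability $3e^{-nkJ_g}$. The matrix $W$ is $T$-regular, and for every $h^0\in\mathcal A$ there are times $a,a'$ with*

$$a+t_0\le a'\le T_1,\qquad\|h^a-h^{a'}\|_n\le\varepsilon^2 .$$

*Proof.* Choose an integer $d$ with

$$d\,J(\rho^2/g^2)>\ln\frac{R+1}\varepsilon+K_0+kJ_g ,$$

and take $T_1\ge d$. Apply (9) with $\mathcal B=\{s_d(X)>\rho\}$ and with $N$ the ball of radius $R+1$. By (2) and Markov's inequality, outside probability $e^{-nkJ_g}$,

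$$\nu_W\big(s_d(X)>\rho,\ \|y^0\|_n\le R+1\big)<e^{-K_0\varepsilon n}.$$

If $W$ is also $T$-regular, Lemma 5 shows that every $h^0\in\mathcal A$ has a shadow with $s_d(X)\le\rho$.

For this shadow, there is an orthogonal projection $\Pi$ of rank $d$ with $\|Wu\|\le\rho\|u\|+R\|\Pi u\|$ on the probed space. Put $\pi_t=\Pi\phi(y^t)$. For $t_0\le t,t'<T$, the shadowing errors are at most $\delta$, so

$$\|h^{t+1}-h^{t'+1}\|_n\le\rho\|h^t-h^{t'}\|_n+R\|\pi_t-\pi_{t'}\|_n+(2R+2)\delta .$$

Cut the sequence $(\pi_t)_{t\ge t_0}$ into blocks of length $t_0$. Each $\pi_t$ lies in a $d$-dimensional unit ball. Among the first $\lceil(5/\delta)^{dt_0}\rceil+1$ blocks, two therefore agree term by term within $\delta$. Choose $T_1$ large enough to include all these blocks and the following time.

Iterate the last inequality through the two matching blocks. At the times $a<a'$ immediately after them,

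$$\|h^a-h^{a'}\|_n\le2R\rho^{t_0}+\frac{(3R+2)\delta}{1-\rho}\le\varepsilon^2 .$$

This proves the lemma. ∎

#### 6.3.4 Detecting an expanding volume

We first make the following choices, in this order.

1. Split the coordinates into $b=\lceil1/\varepsilon\rceil$ groups of size at most $\lceil\varepsilon n\rceil$. Let $\mathcal U$ be the union of $\frac12$-nets of their unit spheres, so that $\#\mathcal U\le b\,5^{\varepsilon n+1}$. By successive approximation, every unit vector is a combination of elements of $\mathcal U$ with absolute coefficient sum at most $2\sqrt b$.

2. Choose $B$ with $(1-\varepsilon)^{kB}\le\frac14(2\sqrt b)^{-k}$.

3. Choose $\eta>0$ so that changing $B$ diagonal contractions by at most $\eta$ in norm changes $\omega_k(WD_B\cdots WD_1)$ by at most $\frac14$ whenever $\|W\|\le R$. Singular values are 1-Lipschitz in the operator norm, so $\eta$ does not depend on $n$.

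4. Let $\mathcal V$ be the set of vectors with entries in $\eta\mathbb Z\cap[-2,2]$, at most $\kappa n$ of them nonzero. Choose $\kappa>0$ so that $(\#\mathcal V)^B\le e^{\varepsilon n}$.

5. Choose $T_2$ with $K_0\rho^{T_2}\sup|\phi''|\le\eta\sqrt\kappa$. Put $T=T_1+T_2+LB$, where $2^L>R^{k(T_1+T_2)}$.

A *hint* consists of a time $t\le T-B$, corrections $v_0,\dots,v_{B-1}\in\mathcal V$, and a frame $V_0\in\mathcal U^k$. There are at most $e^{3k\varepsilon n}$ hints.

Each hint defines a probe. It first queries $\phi(y^0),\dots,\phi(y^{T-1})$. It then forms

$$\tilde D_j=\operatorname{diag}\big(\phi'(y^{t+j})+v_j\big),$$

with entries clipped to $[-1,1]$, and computes $V_{j+1}=W\tilde D_jV_j$ for $0\le j<B$. The total number of queries, $m=T+kB$, does not depend on $n$.

Suppose that the conclusion of Lemma 6 holds and $\dim\mathcal A\ge k$. By (F3) applied to $F^T$, some $h^0\in\mathcal A$ has $\omega_k(DF^T(h^0))\ge1$. By submultiplicativity and the choice of $L$, there is a time $t_1\in[T_1+T_2,T-B]$ with

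$$\omega_k\big(DF^B(h^{t_1})\big)\ge\tfrac12 .$$

Let $a,a'$ be the return times of $h^0$. Take **any shadow of $h^a$**, and put $t=t_1-a\ge T_2$.

**Some hint reveals expansion.** By choice 5, the vectors $\phi'(y^{t+j})$ and $\phi'(h^{t_1+j})$ differ by more than $\eta$ in at most $\kappa n$ coordinates. Suitable corrections therefore bring every $\tilde D_j$ within $\eta$ of the true diagonal factor. By choice 3, the product $\tilde H=W\tilde D_{B-1}\cdots W\tilde D_0$ then has $\omega_k(\tilde H)\ge\frac14$.

By choice 1 and multilinearity of the exterior product, there is $V_0\in\mathcal U^k$ such that $V_B=\tilde HV_0$ has $k$-volume at least $\frac14(2\sqrt b)^{-k}$. The volume of $V_0$ is at most one, and each step multiplies it by at most $\omega_k(X)$. By choice 2, the probe of this hint satisfies

$$\omega_k(X)\ge(1-\varepsilon)^k . \tag{10}$$

**The responses locate the starting point.** The vector $z=F(y^{a'-a-1})$ lies in the range of $X$. It satisfies $\|z\|_n\le R$ and $\|z-h^{a'}\|_n\le\delta\le\varepsilon^2$. Hence $y^0$ lies in the set $N(X)$ of points within $\|\cdot\|_n$-distance $\varepsilon+3\varepsilon^2$ of

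$$\{z\in\operatorname{range}X:\|z\|_n\le R\}.$$

The set $N(X)$ is covered by $(3R/\varepsilon^2)^m$ balls of radius $\varepsilon+4\varepsilon^2$. Therefore

$$(2\pi e\varepsilon^2)^{-n/2}\operatorname{vol}N(X)\le Ke^{4\varepsilon n}. \tag{11}$$

**Conclusion.** For every $W$ under consideration, each shadow of $h^a$ satisfies (10) and $y^0\in N(X)$ for at least one hint. These shadows have measure at least $e^{-K_0\varepsilon n}$. Summing (9) over the hints, and using (2) and (11), gives

$$\mathbb P(\dim\mathcal A\ge k)\le3e^{-nkJ_g}+\exp\Big[(K_0+3k+4)\varepsilon n-nkJ\big((1-\varepsilon)^2/g^2\big)+o(n)\Big].$$

The constant $K_0$ does not depend on $\varepsilon$. Letting first $n\to\infty$ and then $\varepsilon\to0$ proves the upper bound. ∎

### 6.4 Lower bound for the attractor dimension

Choose disjoint closed intervals $\mathcal I_1,\dots,\mathcal I_k\subset(1,1+\delta)$ of positive length. Let $Y\le n^k$ be the number of tuples of eigenvalues of $W$ in $\mathcal I_1\times\cdots\times\mathcal I_k$.

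Use Lemma 3 with $\psi$ the identity. Almost surely, each positive eigenvalue corresponds to two patterns $\pm y$. The spectrum of $W_y$ consists of $\Lambda$ and the spectrum of the compression of $G$ to $y^\perp$. This compression is again Gaussian and is independent of $\Lambda$. Applying the lemma $k$ times gives

$$\mathbb EY=2^{-k}\,\mathbb E\Big[\prod_{j=1}^k1_{\{\Lambda_j\in\mathcal I_j\}}\,\big|\det(\mathbf 1-X/\Lambda_j)\big|\prod_{i<j}\big|1-\Lambda_j/\Lambda_i\big|\Big].$$

Here $\Lambda_j=g\chi_{n-j+1}/\sqrt n$, the matrix $X$ has size $n-k$ and $\mathcal N(0,g^2/n)$ entries, and all of these are independent.

By (F2), the determinants are $e^{o(n)}$ whp. On the chosen intervals, the last product is bounded below by a positive constant. Cramér's theorem thus yields

$$\mathbb P(Y\ge1)\ge n^{-k}\,\mathbb EY\ge e^{-nkJ((1+\delta)^2/g^2)-o(n)} .$$

Almost surely, $DF(0)=W$ is invertible and hyperbolic. On $\{Y\ge1\}$, the origin therefore has a local unstable manifold of dimension at least $k$. Its points have complete backward orbits, so they belong to $\mathcal A$. Letting $\delta\to0$ completes the proof of Theorem 2. ∎

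## References

1. K. Segadlo, B. Epping, A. van Meegen, D. Dahmen, M. Krämer and M. Helias, Unified field theoretical approach to deep and recurrent neuronal networks, arXiv:2112.05589.
2. R. M. Neal, *Bayesian Learning for Neural Networks*, Springer (1996).
3. G. Yang, Wide feedforward or recurrent neural networks of any architecture are Gaussian processes, NeurIPS (2019).
4. O. Moynot and M. Samuelides, Large deviations and mean-field theory for asymmetric random recurrent neural networks, *Probab. Theory Relat. Fields* 123 (2002).
5. A. van Meegen, T. Kühn and M. Helias, Large-deviation approach to random recurrent neuronal networks, *Phys. Rev. Lett.* 127, 158302 (2021).
6. Q. Vogel, Large deviations of Gaussian neural networks with ReLU activation, preprint (2024).
7. Y. Xu and Q. Zeng, Large deviations for the extremal eigenvalues of Ginibre ensembles, arXiv:2512.12711.
8. S.-S. Byun, Y.-W. Lee and S. Oh, Upper tail large deviations for extremal eigenvalues of the real, complex and symplectic elliptic Ginibre matrices, arXiv:2603.16339.
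9. K. Davidson and S. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces I* (2001).
10. Z. D. Bai and Y. Q. Yin, Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang, *Probab. Theory Relat. Fields* 73 (1986).
11. Z. D. Bai, Circular law, *Ann. Probab.* 25 (1997).
12. A. Douady and J. Oesterlé, Dimension de Hausdorff des attracteurs, *C. R. Acad. Sci. Paris* 290 (1980).
13. E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Commun. Math. Phys.* 325 (2014).
14. J. P. Bauer, K. Fischer, M. Helias and A. Palmigiano, A unified theory of feature learning in RNNs and DNNs, arXiv:2602.15593.
15. M. Seleznova, How long does infinite width last? Signal propagation in long-range linear recurrences, arXiv:2605.05113.
16. S. Takasu, R. Gast and A. Kennedy, Local connectivity balance shapes population dynamics in random recurrent networks, arXiv:2608.30008.
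17. G. Wainrib and L. C. García del Molino, Optimal system size for complex dynamics in random neural networks near criticality, arXiv:1301.3779.
18. A. Edelman, E. Kostlan and M. Shub, How many eigenvalues of a random matrix are real?, *J. Amer. Math. Soc.* 7 (1994).
19. B. Hanin and M. Nica, Products of many large random matrices and gradients in deep neural networks, *Commun. Math. Phys.* 376 (2020).
20. P. Hand and V. Voroninski, Global guarantees for enforcing deep generative priors by empirical risk, COLT (2018).
21. G. Wainrib and J. Touboul, Topological and dynamical complexity of random neural networks, *Phys. Rev. Lett.* 110, 118101 (2013).
22. Á. Backhausz and B. Szegedy, On the almost eigenvectors of random regular graphs, *Ann. Probab.* 47 (2019).
23. C. Foias and R. Temam, Some analytic and geometric properties of the solutions of the evolution Navier–Stokes equations, *J. Math. Pures Appl.* 58 (1979).
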